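# Which Constraints of Fixed Arity Have Small Propagator Trees?

Claude

*Autonomous unpublished manuscript*

## Abstract

A propagator tree is a precomputed decision tree that enforces Generalised Arc Consistency (GAC) on one constraint. With $n$ variables of domain size $d$ it runs in time $O(nd)$, but the general bound on its size is $O(2^{nd})$. We ask which constraints really need large trees. We answer this for every fixed arity, up to polylogarithmic factors in the exponent.

Let $m$ be the number of prime implicates of a satisfiable constraint. For fixed arity, its smallest tree has between $\Omega(m)$ and $m^{O(\log d)}$ nodes, and the exponent $O(\log d)$ is best possible. Let $\nu$ be the largest domain size of an equality $x=y$ obtainable from the constraint by restricting domains, projecting and renaming values. For fixed arity, the smallest tree has between $\Omega(2^\nu)$ and $2^{O(\nu\log^2(2d/\nu))}$ nodes. In this sense a hidden equality is the only obstruction to a small tree. In particular, almost all constraints of fixed arity have trees of quasi-polynomial size. Trees meeting our bounds can be generated in time quasi-polynomial in $d$ and the optimal size.

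These results require dynamic branching. With a static ordering of literals, the worst-case size for binary constraints with $\nu\ge2$ is $2^{\Theta(\sqrt{\nu d})}$, and a ternary constraint can need exponential size although it has a polynomial dynamic tree.

## 1. Introduction

Constraint solvers spend much of their time in propagators, which remove values that cannot take part in a solution. When one constraint is used many times, it can be worthwhile to do this reasoning in advance. Gent, Jefferson, Linton, Miguel and Nightingale [1] store it in a *propagator tree*, whose nodes test whether a value is in a domain and list the values to delete. Their trees can outperform hand-written propagators.

The difficulty is space. Gent et al. prove an upper bound of $O(2^{nd})$ nodes, and an exponential lower bound for parity as the arity grows. These bounds say little about a particular constraint with few variables and large domains. In their experiment on the XCSP benchmarks, all relations with more than 30 literals were set aside. We ask what property of a relation, other than its number of literals, determines the size of its best tree.

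### Conflicts and Hidden Equalities

Section 2 defines two parameters: the number $m$ of conflicts (prime implicates) and the size $\nu$ of the largest hidden equality. Section 3 shows that each gives a lower bound on tree size.

Our main results, in Section 4, show that both bounds are nearly attained by *every* satisfiable constraint of fixed arity. Standard methods give a small tree that decides whether one literal is supported. A propagator must decide this for all literals, and composing the separate trees multiplies their sizes. We give a branching heuristic that avoids this multiplication.

### Static Orderings and Symmetry

Section 5 measures what is lost by testing literals in a fixed order. Section 6 shows that the natural analogue of our bound fails for the symmetry-reduced trees of [1].

The paper is theoretical, and concerns growing domains. It gives no improvement for Boolean constraints of growing arity.

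## 2. Theoretical Background

Throughout, $c$ is a satisfiable constraint on variables $x_1,\dots,x_n$ with domains of size at most $d$, where $n,d\ge2$. A literal is a variable-value pair. We write $\Lambda_i$ for the literals of $x_i$, $\Lambda$ for all literals, and $N=|\Lambda|\le nd$. A *tuple* always means a satisfying assignment, viewed as a set of $n$ literals.

We abbreviate $A\cup\{a\}$ and $A\setminus\{a\}$ to $A+a$ and $A-a$, and $\log$ has base 2. We use the standard estimate
$$\binom{t}{\le k}:=\sum_{j\le k}\binom tj\le (et/k)^k\qquad(1\le k\le t).$$

**Definition 1.** A *state* is a set $S\subseteq\Lambda$ that meets every $\Lambda_i$. For $A\subseteq\Lambda$, let $\mathrm{Sup}_i(A)$ be the set of $b\in\Lambda_i$ such that $(A\setminus\Lambda_i)+b$ contains a tuple. A literal of $S\cap\Lambda_i$ is *supported* in $S$ if it lies in $\mathrm{Sup}_i(S)$.

The function $\mathrm{Sup}_i$ is monotone and ignores the literals of $x_i$.

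**Definition 2** (after [1]). A *propagator tree* is a rooted binary tree in which each node has a set of literals to prune and may have a literal to test. Execution starts at the root. At each node it prunes, then moves left if the tested literal is present and right otherwise. It stops when there is no test or the required child is missing.

The tree *enforces GAC* if the following hold for every state $S$.

1. If $S$ contains a tuple, the literals removed from $S$ are exactly the unsupported ones.
2. Otherwise, some domain is emptied.

We write $T(c)$ for the least number of nodes in such a tree.

A *run* is the sequence of nodes and answers in one execution. A tree with $t$ nodes has at most $t+1$ runs. A run *reads* a literal if it tests it without having pruned it. Any state that agrees with $S$ on the literals read has the same run as $S$, and so receives the same pruning instructions.

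**Definition 3.** A *conflict* is an inclusion-minimal set of literals that meets every tuple. The number of conflicts is $m$.

Read as disjunctions of literals, conflicts are the prime implicates of $c$. At most $n$ of them are whole domains. Their complements are the maximal tuple-free sets.

**Definition 4.** A *hidden equality* of size $k$ consists of literals $a_1,\dots,a_k$ of one variable, literals $b_1,\dots,b_k$ of another, and a set $R$ of literals of the remaining variables, such that $R+a_p+b_q$ contains a tuple if and only if $p=q$. The largest such $k$ is $\nu$.

Restricting the domains to these literals and projecting onto the two variables gives $x=y$, up to the names of values. We have $1\le\nu\le d$.

**Example 1.** On domains $\{0,\dots,d-1\}$, the constraint $x+y\le z$ has $\nu=1$, because in every restricted projection the sets of supports are nested. The constraint $x\ne y$ has $\nu=2$. The constraint $x+y=z$ has $\nu=d$, as is seen by fixing $y=0$.

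## 3. Lower Bounds on Tree Size

We begin with conflicts.

**Lemma 1.** $T(c)\ge m/n-2$.

*Proof.* At least $m-n$ maximal tuple-free sets are states. Let $B$ be one of them. Its run prunes all of $B\cap\Lambda_i$ for some $i$. Let $P$ consist of all literals except those that this run reads as absent. Then $P\supseteq B$, and $P$ has the same run.

The set $(P\setminus\Lambda_i)\cup(B\cap\Lambda_i)$ is tuple-free, since otherwise the tree would remove a supported literal from $P$. By maximality this set equals $B$, and moreover $B\cap\Lambda_i=\Lambda_i\setminus\mathrm{Sup}_i(P)$. So $B$ is determined by its run and by $i$. Hence $m-n\le n(T(c)+1)$. □

The next lemma relates our two parameters. It is an $n$-partite variant of known bounds on the number of maximal independent sets [2, 3].

**Lemma 2.** $2^\nu\le m\le(ed/\nu)^{n(n-1)\nu}$.

*Proof.* Take a hidden equality of size $\nu$. For each $J\subseteq\{1,\dots,\nu\}$, the set $R\cup\{a_p:p\in J\}\cup\{b_p:p\notin J\}$ is tuple-free. The union of two different such sets contains a tuple, so they extend to different maximal tuple-free sets. This gives the first inequality.

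Now let $B$ be a maximal tuple-free set, and fix $i$. Then $B\cap\Lambda_i=\Lambda_i\setminus\mathrm{Sup}_i(B)$. Choose a minimal $A\subseteq B\setminus\Lambda_i$ with $\mathrm{Sup}_i(A)=\mathrm{Sup}_i(B)$. For each $a\in A$, choose $b_a\in\mathrm{Sup}_i(A)\setminus\mathrm{Sup}_i(A-a)$.

For $j\ne i$, the pairs $(a,b_a)$ with $a\in A\cap\Lambda_j$ form a hidden equality, with $R=A\setminus\Lambda_j$. Thus $|A\cap\Lambda_j|\le\nu$. There are therefore at most $\binom d{\le\nu}^{n-1}$ possibilities for $B\cap\Lambda_i$. Multiplying over $i$ gives the second inequality. □

A tree can be considerably larger than Lemma 1 requires.

**Lemma 3.** Let $q\ge2$ and $k\ge1$. The constraint $y=\lfloor x/k\rfloor$, with $0\le x<qk$ and $0\le y<q$, has $m=2^q$, $\nu=q$ and $T(c)\ge k^q-1$.

*Proof.* The literals of $x$ form $q$ blocks, one for each value of $y$. For each value of $y$, a conflict contains either its literal or its whole block. So $m=2^q$, and clearly $\nu=q$.

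Consider the $k^q$ states that contain all literals of $y$ and one literal from each block. Nothing may be removed from such a state. Its run must read each of its literals of $x$, because without that literal a value of $y$ would have to be pruned. So these states have different runs. □

Taking $k\ge q$ and $d=qk$ gives $T(c)+1\ge m^{(\log d)/2}$.

## 4. Generating Small Trees

Our aim is a tree in which no path turns left many times. We measure progress using a family of sets that explain the prunings still possible, and we branch on a literal that lies in many of those sets.

### 4.1. Positions and Explanations

A *position* is a pair $I\subseteq P\subseteq\Lambda$. Here $I$ holds the literals known to be present, and $P$ those not known to be absent. Testing $a\in P\setminus I$ leads left to $(I+a,P)$ and right to $(I,P-a)$.

A position *settles* $x_i$ if $\mathrm{Sup}_i(I)=\mathrm{Sup}_i(P)$. A settled variable remains settled after further tests. In Sections 4.1–4.3 we fix $i$ and write $\mathrm{Sup}$ for $\mathrm{Sup}_i$.

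**Definition 5.** An *explanation* at $(I,P)$ is a set $E\subseteq P\setminus I$ such that
$$\mathrm{Sup}((P\setminus E)+a)\ne\mathrm{Sup}(P\setminus E)\quad\text{for every }a\in E.$$
The family of explanations is $\mathcal E(I,P)$. It always contains $\emptyset$.

**Lemma 4.** For every position $(I,P)$ and every $a\in P\setminus I$:

1. If $x_i$ is not settled, there is a non-empty explanation.
2. $\mathcal E(I+a,P)=\{E\in\mathcal E(I,P):a\notin E\}$.
3. If $E\in\mathcal E(I,P-a)$, then $E$ or $E+a$ belongs to $\mathcal E(I,P)$.

Also $|\mathcal E(I,P)|\le m$ at every position.

*Proof.* For (1), take a maximal $A$ with $I\subseteq A\subseteq P$ and $\mathrm{Sup}(A)=\mathrm{Sup}(I)$. Then $P\setminus A$ is a non-empty explanation. Part (2) is immediate.

For (3), put $A=(P-a)\setminus E$. If $\mathrm{Sup}(A+a)\ne\mathrm{Sup}(A)$, then $E+a$ is an explanation at $(I,P)$. Otherwise $E$ is one, because for $b\in E$ we have $\mathrm{Sup}(A+a+b)\supseteq\mathrm{Sup}(A+b)\supsetneq\mathrm{Sup}(A+a)$.

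By (2) and (3), a test never increases the number of explanations. It therefore suffices to count them at $(\emptyset,\Lambda)$. There, an explanation $E$ contains no literal of $x_i$. The set $E\cup\mathrm{Sup}(\Lambda\setminus E)$ meets every tuple, and Definitions 1 and 5 show that none of its literals can be dropped. This is an injection from explanations to conflicts. □

For binary constraints, a union of explanations is an explanation. At higher arity this can fail, and we use the following substitute.

**Lemma 5.** Fix a position. For each explanation $E$ and each $a\in E$, one can choose a set $w(E,a)$ of $n-2$ literals so that the following holds. Any explanations $E_1,\dots,E_t$ can be *merged* into an explanation $W\subseteq E_1\cup\dots\cup E_t$, which contains each $a\in E_k$ for which $w(E_k,a)$ avoids every $E_j$ with $j\ne k$.

*Proof.* Choose $b\in\mathrm{Sup}((P\setminus E)+a)\setminus\mathrm{Sup}(P\setminus E)$ and a tuple witnessing its support. This tuple contains $a$ and $b$. Let $w(E,a)\subseteq P\setminus E$ be its other literals.

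Put $U=E_1\cup\dots\cup E_t$. Take a maximal $A$ with $P\setminus U\subseteq A\subseteq P$ and $\mathrm{Sup}(A)=\mathrm{Sup}(P\setminus U)$. Then $W=P\setminus A$ is an explanation contained in $U$.

Suppose $a\in E_k$ and $w(E_k,a)$ avoids the other $E_j$. Then $w(E_k,a)\subseteq P\setminus U\subseteq A$. If $a$ were in $A$, the literal $b$ chosen for $(E_k,a)$ would lie in
$$\mathrm{Sup}(A)=\mathrm{Sup}(P\setminus U)\subseteq\mathrm{Sup}(P\setminus E_k),$$
contrary to its choice. So $a\in W$. □

### 4.2. Patterns

We measure a family of sets using auxiliary trees, which are never executed.

**Definition 6.** A *pattern* of depth $t$ over a family $\mathcal E$ is a complete binary tree of depth $t$, with internal nodes labelled by literals and leaves labelled by members of $\mathcal E$. The subtrees below a node are its *0-side* and *1-side*. A leaf *contains* the literals in its label.

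A pattern is *exact* if the literal at each internal node is contained in every leaf on its 1-side and in no leaf on its 0-side. The greatest depth of an exact pattern is $\dim\mathcal E$, with $\dim\emptyset=-1$.

This is the Littlestone dimension [4]. The leaves of an exact pattern have different labels, so $\dim\mathcal E\le\log|\mathcal E|$. Any family with at least two members has dimension at least 1.

The next lemma is a weighted form of the Sauer–Shelah lemma for trees [5, 6].

**Lemma 6.** Suppose $\dim\mathcal E\le L$. Choose a uniformly random leaf of a pattern of depth $t$ over $\mathcal E$, and let $E$ be its label. For $s\in\{0,1\}$, let $X_s$ count the nodes on its path whose literal is in $E$ and at which the path takes the $s$-side. For $1\le\alpha\le2$, with $0^0=1$,
$$\mathbb E\big[\alpha^{X_1}(2-\alpha)^{X_0}\big]\le\binom t{\le L}.$$

*Proof.* We prove the stronger statement in which, for each path, $E\in\mathcal E$ is chosen to maximise the product. The maximum over an empty family is 0. We use induction on $t$. The cases $t=0$ and $\mathcal E=\emptyset$ are clear.

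Split $\mathcal E$ into the sets that contain the root literal and those that do not. One part has dimension at most $L-1$, since otherwise we could join two exact patterns into one of depth $L+1$. Bound the maximum over $\mathcal E$ by the sum of the maxima over the two parts.

For the first part, the root contributes a factor $\alpha$ or $2-\alpha$, with mean 1. For the second part it contributes 1. Applying the induction hypothesis on each side of the root bounds the expectation by $\binom{t-1}{\le L}+\binom{t-1}{\le L-1}=\binom t{\le L}$. □

Put $\varepsilon=1/(600n)$. We now show that deep exact patterns of explanations cannot be spread thinly over the literals. The idea of combining independent samples of a sparse random set is inspired by Gilmer [7].

**Lemma 7.** Let $\mathcal E=\mathcal E(I,P)$, $\ell\ge1$ and $\dim\mathcal E\le2\ell$. Draw an exact pattern of depth $\ell$ over $\mathcal E$ from any distribution, and let $E$ label a uniformly random leaf of it. Then some literal $a$ has $\Pr[a\in E]\ge\varepsilon$.

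*Proof.* Suppose not. Draw 60 patterns independently. Attach a copy of the second at every leaf of the first, a copy of the third at every resulting leaf, and so on. A leaf of the combined tree specifies one leaf of each pattern, with labels $E_1,\dots,E_{60}$. Label it with their merge $W$ from Lemma 5. The result is a pattern of depth $60\ell$ over $\mathcal E$.

Choose a uniformly random leaf. The 60 patterns with their chosen leaves are independent, and each $E_k$ is distributed as $E$. Fix a level within the $k$th pattern, and condition on that pattern and its leaf. This fixes $E_k$, the literal $a$ met at that level, and the side taken.

- On the 1-side, $a\in E_k$. For $a$ to be missing from $W$, another $E_j$ must meet $w(E_k,a)$. This has probability at most $59(n-2)\varepsilon\le1/10$.
- On the 0-side, $a\notin E_k$. For $a$ to lie in $W$, another $E_j$ must contain it. This has probability at most $59\varepsilon\le1/20$.

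Each side has probability $1/2$. Summing over the levels gives $\mathbb EX_1\ge27\ell$ and $\mathbb EX_0\le1.5\ell$.

Apply Lemma 6 with $\alpha=3/2$ to each possible combined pattern, average, and use Jensen's inequality. We obtain
$$27\ell\ln(3/2)-1.5\ell\ln2\ \le\ \ln\binom{60\ell}{\le2\ell}\ \le\ 2\ell\ln(30e).$$
The left side exceeds $9\ell$ and the right side is less than $9\ell$, a contradiction. □

### 4.3. A Branching Heuristic

One left turn need not reduce the dimension, so we need a finer measure of progress.

**Definition 7.** An *$\ell$-tower of height $j\ge0$* is a pattern of depth $j+\ell$ with two properties.

1. Every subtree rooted at depth $j$ is exact.
2. The literal at each node of depth less than $j$ is contained in no leaf on its 0-side, and in at least a fraction $\varepsilon$ of the leaves on its 1-side.

**Lemma 8.** If $\ell\ge1$ and $\dim\mathcal E\le2\ell$, every $\ell$-tower over $\mathcal E$ has height $O(\ell\,n\log n)$.

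*Proof.* Let its depth be $t=2\ell u$. We may assume $u\ge1$. In a tower $X_0=0$ always, and $\mathbb EX_1\ge\varepsilon t/2$. Lemma 6 with $\alpha=2$ and Jensen's inequality give $\varepsilon\ell u\ln2\le2\ell\ln(eu)$. Hence $u=O(\varepsilon^{-1}\log\varepsilon^{-1})=O(n\log n)$. □

At a position that does not settle $x_i$, the heuristic proceeds as follows. Write $\mathcal E=\mathcal E(I,P)$, which has dimension at least 1 by Lemma 4.

1. Let $\ell$ be the power of two with $\ell\le\dim\mathcal E<2\ell$.
2. Take an $\ell$-tower over $\mathcal E$ of greatest height.
3. Test a literal contained in at least a fraction $\varepsilon$ of its leaves.

A tower exists, because an exact pattern of depth $\ell$ is a tower of height 0. A uniform leaf of a tower is a uniform leaf of a random exact subtree, so Lemma 7 provides the literal in step 3. It belongs to an explanation, and hence to $P\setminus I$.

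**Lemma 9.** From any position, the heuristic settles $x_i$ with $O(n\log n\log m)$ left turns on every path.

*Proof.* Each test shrinks $P\setminus I$, so the process terminates.

Suppose $a$ is tested. Any exact pattern or tower at a child position yields one of the same shape at the parent. For the left child this is Lemma 4(2). For the right child, use Lemma 4(3) to replace each leaf label $E$ by $E$ or $E+a$. This affects none of the required properties, since every internal literal lies in some leaf and so differs from $a$. Consequently $\ell$ never increases along a path. While $\ell$ is unchanged, the greatest tower height $j$ never increases either.

We claim that a left turn reduces $\ell$ or $j$. Otherwise the left child has an $\ell$-tower of height $j$, and none of its leaves contains $a$. Create a root labelled $a$, with this tower on its 0-side and the tower from step 2 on its 1-side. The result is an $\ell$-tower of height $j+1$ at the parent, contradicting the choice of $j$.

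By Lemma 8, each value of $\ell$ therefore accounts for $O(\ell\,n\log n)$ left turns. These values are distinct powers of two, each at most $\log m$ by Lemma 4. Their sum is at most $2\log m$. □

### 4.4. Upper Bounds on Tree Size

Call a tree *settling* if each internal node tests a literal not yet known and has two children, and each leaf position settles every variable. At a leaf $(I,P)$ we prune $\Lambda_i\setminus\mathrm{Sup}_i(P)$ for every $i$.

A settling tree started at $(\emptyset,\Lambda)$ enforces GAC. Indeed, a state $S$ reaching the leaf satisfies $I\subseteq S\subseteq P$, so $\mathrm{Sup}_i(S)=\mathrm{Sup}_i(P)$. Execution takes $O(nd)$ domain operations.

**Theorem 1.** Every satisfiable constraint has a settling tree with $O(n^2\log n\log m)$ left turns on each path. Hence
$$m/n-2\ \le\ T(c)\ \le\ (nd)^{O(n^2\log n\log m)}.$$
For fixed arity the upper bound is $m^{O(\log d)}$, and the exponent cannot be replaced by $o(\log d)$, even for binary constraints.

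*Proof.* Apply Lemma 9 to the variables in turn. A leaf is determined by the set of literals found present. So a tree with at most $h$ left turns per path has at most $\binom N{\le h}$ leaves, and fewer than twice as many nodes. The remaining claims follow from Lemmas 1 and 3. □

**Theorem 2.** For each arity $n$ there is a constant $C_n$ such that every satisfiable constraint of that arity has
$$2^\nu/n-2\ \le\ T(c)\ \le\ 2^{C_n\nu\log^2(2d/\nu)}.$$

*Proof.* The lower bound follows from Lemmas 1 and 2. By Lemma 2, the tree of Theorem 1 has at most $h$ left turns per path, for an integer $h\ge\nu$ with $h=O_n(\nu\log(2d/\nu))$. If $h\ge N$, it has at most $2^h$ leaves. Otherwise it has at most $(eN/h)^h\le(end/\nu)^h$ leaves. □

Lemma 3 shows that at least one logarithmic factor is necessary. Because the exponent is otherwise linear in $\nu$, the theorem identifies exactly when subexponential size is possible.

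**Corollary 1.** For a sequence of satisfiable constraints of fixed arity with $d\to\infty$, we have $T(c)=2^{o(d)}$ if and only if $\nu=o(d)$. If $\nu$ is bounded, then $T(c)=d^{O(\log d)}$.

Large hidden equalities are rare, so a typical table is much easier to compile than $x=y$.

**Corollary 2.** Fix $n$, and allow each of the $d^n$ assignments independently with probability $1/2$. With probability tending to 1 as $d\to\infty$, we have $T(c)\le2^{O(\log^3d)}$.

*Proof.* Given a hidden equality of size $k$, choose from $R$ one literal of each remaining variable. Combining these with $a_p,b_q$ for $p\ne q$ gives $k(k-1)$ forbidden assignments. Thus
$$\Pr[\nu\ge k]\le n^2d^{2k+n}2^{-k(k-1)},$$
which tends to 0 for $k=\lceil3\log d\rceil$. Now apply Theorem 2. □

### 4.5. A Generation Algorithm

Towers are needed only for the analysis. Algorithm 1 searches directly for a settling tree with at most $h$ left turns per path. It adapts the search of Ehrenfeucht and Haussler [8].

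**Algorithm 1** Settle($I,P,h$)

```
1: if (I, P) settles every variable then
2:     return a leaf pruning Λ_i \ Sup_i(P) for every i
3: if h = 0 then return Fail
4: for each a in P \ I do
5:     LeftT ← Settle(I + a, P, h − 1)
6:     if LeftT ≠ Fail then
7:         RightT ← Settle(I, P − a, h)
8:         if RightT = Fail then return Fail
9:         return a node testing a, with children LeftT and RightT
10: return Fail
```

**Theorem 3.** Let $c$ be satisfiable, of fixed arity, and given as a table. Calling Settle($\emptyset,\Lambda,h$) for $h=0,1,\dots$ until it succeeds produces a tree meeting the upper bounds of Theorems 1 and 2. The total time is $m^{O(\log d)}$, and hence $(T(c)+2)^{O(\log d)}$.

*Proof.* Any tree returned is settling and respects the bound $h$. Conversely, suppose such a tree exists from $(I,P)$ and line 2 does not apply. We use induction on $|P\setminus I|$. The root literal of that tree would succeed on line 5, so line 7 is reached with some literal $a$.

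A suitable tree exists from $(I,P-a)$ for *every* $a\in P\setminus I$: take the given tree and follow the right branch at each test of $a$. Its leaves still settle all variables, by monotonicity. So line 7 succeeds.

A chain of calls through line 7 has length at most $N+1$, and makes at most $N^2$ calls with bound $h-1$. There are thus $N^{O(h+1)}$ calls, each taking time polynomial in $N$ for fixed arity. Theorem 1 bounds the first successful $h$, and Lemma 1 gives $m\le n(T(c)+2)$. □

## 5. Static Orderings

A static ordering was among the best heuristics in the experiments of [1], where domains were small. On large domains it can be far from optimal.

Call a tree *ordered* if the literals tested on every path are strictly increasing in one fixed linear order on $\Lambda$. Literals may be skipped, and the order may be tailored to the constraint. All trees in this section enforce GAC.

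**Lemma 10.** In an ordered tree, suppose that states $S_0$ and $S_0+a$ have different runs. Then $a$ is read on every state that agrees with $S_0$ on the literals preceding $a$.

*Proof.* The run on $S_0$ reads $a$, and all its earlier tests concern literals preceding $a$. □

**Theorem 4.** Every satisfiable binary constraint has an ordered tree with at most $2e^{4\sqrt{\nu d}}$ nodes. For all $2\le s\le d$, there is a binary constraint with $\nu\le s$ whose ordered trees all have at least $2^{\sqrt{sd}/4-1}-1$ nodes.

*Proof.* Order the literals of $x$ at random, followed independently by those of $y$. Test a literal only if it supports a value not supported by the literals of its variable already found. This determines both support sets.

We count outcomes by backwards analysis [9]. A set $J$ of $k$ literals of $x$ can be the set found only if each member supports a value that no earlier member supports. In any set, at most $\nu$ members support a value that no other member supports. Revealing the order of $J$ from last to first therefore bounds this probability by $\nu^k/k!$. The expected number of outcomes for $x$ is at most
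$$\sum_k\frac{d^k}{k!}\cdot\frac{\nu^k}{k!}\le e^{2\sqrt{\nu d}}.$$
The same holds independently for $y$, which proves the upper bound.

For the lower bound, put $q=\lfloor s/2\rfloor$ and $k=\lfloor d/(2q)\rfloor$. The values of $x$ are pairs $(p,u)$, and those of $y$ are triples $(p,v,\bowtie)$, where $1\le p\le q$, $1\le u,v\le k$ and $\bowtie$ is $\le$ or $\ge$. A pair of values is allowed when their first components agree and $u\bowtie v$. Values of $y$ with the same $p$ and $\bowtie$ have nested supports, so $\nu\le2q\le s$.

Fix any order. Every sequence of $k$ distinct numbers has a monotone subsequence of length at least $\sqrt k$ [10]. For each $p$, choose such a subsequence of the literals $(p,u)$. Let $Q$ be their union, so that $|Q|\ge q\sqrt k\ge\sqrt{sd}/4$. Let $a^*$ be the earliest literal of $Q$.

Consider a state consisting of all literals of $y$ and a set $X$ with $a^*\in X\subseteq Q$. For $a=(p,u)\in Q-a^*$, form $S_0$ by keeping all literals of $y$ and the members of $X$ that precede $a$. This state contains a tuple. By monotonicity of the subsequence, one of $(p,u,\le)$ and $(p,u,\ge)$ is unsupported in $S_0$ but supported in $S_0+a$. By Lemma 10, the run on the original state reads all of $Q-a^*$. There are therefore at least $2^{|Q|-1}$ runs. □

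At arity three the loss can be fully exponential.

**Theorem 5.** The constraint "$x,y,z$ are all equal or all different", on a common domain of size $d$, has a tree with $O(d^9)$ nodes. Every ordered tree for it has at least $2^{d/3-2}-1$ nodes.

*Proof.* Scan each domain until three values are found or it is exhausted. For each domain found to be a singleton $\{j\}$, test $j$ in the other domains. This gives $O(d^9)$ outcomes.

Each outcome determines the supports of $z$, and by symmetry those of $x$ and $y$. If the domains of $x$ and $y$ both have at most two values, they are known completely. If one has at least three and the other at least two, all values of $z$ are supported. If one has at least three and the other is $\{j\}$, only $z=j$ is in doubt, and the extra test resolves it.

Now fix an order. After renaming variables, there is a set $J$ of at least $d/3$ values $j$ for which $\langle x,j\rangle$ precedes both $\langle y,j\rangle$ and $\langle z,j\rangle$. We may assume $|J|\ge2$. Let $v\in J$ have the latest literal of $x$, and fix $u\in J-v$. Consider the states with domains $(X,\{v\},\{v\})$, where $u\in X\subseteq J-v$.

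For $j\in J\setminus\{u,v\}$, such a state agrees before $\langle x,j\rangle$ with $S_0=(X-j,\{j\},\{j,v\})$. The state $S_0$ contains the tuple $(u,j,v)$. Its literal $\langle z,j\rangle$ is unsupported, but becomes supported when $\langle x,j\rangle$ is added. By Lemma 10, every such $\langle x,j\rangle$ is read, giving at least $2^{|J|-2}$ runs. □

## 6. Symmetry-Reduced Trees

In a symmetry-reduced tree [1], each testing node has a *node-state*, which records the literals known to be present and those still possible. Jumps permit reuse of a node whose node-state is symmetric to the current one. Thus the node-state at every test of an execution is a symmetric image of a stored node-state.

One might hope that Theorem 1 holds for these trees with $m$ replaced by the number of orbits of conflicts. It does not.

**Theorem 6.** Take the constraint of Lemma 3 with $q=k\ge2$, so that $d=k^2$. Its conflicts form $k+1$ orbits under its symmetry group. Every symmetry-reduced tree enforcing GAC has at least $\binom{2k-1}k=2^{\Omega(\sqrt d)}$ nodes, whatever branching heuristic is used.

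*Proof.* The symmetries permute values within blocks, and permute blocks together with the values of $y$. The orbit of a conflict is determined by how many literals of $y$ it contains.

Choose $r_0,\dots,r_{k-1}\in\{0,\dots,k-1\}$. Answer "absent" to the first $r_p$ tests in block $p$, and "present" to all other tests. Every block retains a possible literal, so nothing is pruned. The execution must find a present literal in every block. Otherwise it would behave identically with that block empty, when a value of $y$ must be pruned.

Consider the test at which the last block receives its first "present" answer. Its node-state excludes exactly $r_p$ literals from each block $p$. Symmetries preserve the multiset of these numbers, so each of the $\binom{2k-1}k$ multisets requires its own node. □

## 7. Related Work

### Propagators and Decision Trees

Gent et al. [1] raise the possibility of a data structure that exploits prime implicants and can be traversed in $O(nd)$ time. For fixed arity, Theorem 1 gives such a traversal in space quasi-polynomial in $d$ and the number of prime implicates.

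A Boolean function with small DNF and CNF has a quasi-polynomial decision tree [8], and a superpolynomial loss can be necessary [11]. That argument covers detection of failure, or the support of one literal. It does not control all $nd$ outputs in one tree.

Knop, Lovett, McGuire and Yuan [12] bound the number of 0-answers on a path by a polylogarithm of polynomial sparsity. They use small hitting sets and distributions with small marginals, and point out an analogy with union-closed families. Our count of left turns is the mirror image of their measure. The linear dependence on $\log m$ is what makes Theorem 1 tight and gives Corollary 1.

### Extremal Set Theory

Gilmer [7] proved that every finite union-closed family with a non-empty member has an element in a constant fraction of its sets. For $n=2$, this together with Lemma 4 already yields Lemma 9. Our argument covers higher arities, where explanations are not union-closed.

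Balas and Yu [2] bound the number of maximal independent sets of a graph using induced matchings. Yolov [3] extends this to hypergraphs of bounded rank using matching minors. These results count conflicts, and Lemma 3 shows that a polynomial count need not give a polynomial tree.

### Online Learning

Left turns resemble the mistakes of a self-directed learner [13], which chooses the order of its examples. Kuhlmann [14] showed that VC dimension does not bound such mistakes, even for intersection-closed classes. Our towers are related in spirit to the use of mixtures of hypotheses by Hanneke, Livni and Moran [15].

## 8. Conclusion

For constraints of fixed arity, the logarithm of the optimal tree size is governed by $\log m$ to within a factor $O(\log d)$, and by the largest hidden equality to within a factor $O(\log^2d)$. A simple algorithm generates trees within these bounds, which static orderings cannot do in general.

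The first factor is optimal. For the second we have shown only that one logarithm is needed. Our constants are large and we have not evaluated Algorithm 1 experimentally, so a cheap heuristic with a comparable guarantee would be valuable. Theorem 6 shows that symmetry-reduced trees need a different characterisation.
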